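# A Short Proof of the Regret Bound for Bidding in Repeated Multi-Commodity Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder repeatedly divides a budget among bids for $K$ goods whose price distribution is unknown. Baltaoglu, Tong, and Zhao proved that their policy, dynamic programming on discrete set (DPDS), has regret $O(\sqrt{T\log T})$ over $T$ periods. We give a short proof of their theorem, with all of its constants, that quotes no concentration inequality, takes no union bound, and never counts the candidate bids. The argument treats one good at a time and rests on a single quantity whose mean does not increase as the bid is raised. It also removes the logarithm: the regret of DPDS is $O(\sqrt T)$, which matches the known lower bound. A short proof of that lower bound is included.

## 1 Introduction

We revisit the repeated auction model of Baltaoglu, Tong, and Zhao [1]. In period $t$, a bidder places a bid $x_{t,k}$ on each of $K$ goods, and the bids may add up to at most $B$. Good $k$ is won if its bid reaches the *clearing price* $\lambda_{t,k}$. The bidder then pays that price and collects the *spot price* $\pi_{t,k}$. All prices are revealed afterwards, so the bidder can tell what any other bid would have earned.

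DPDS places the bid with the best past performance on a finite grid. Its analysis comes down to one question: by how much does the past performance of this bid overstate its expected payoff?

### 1.1 Motivation

The answer in [1] treats the grid as an unstructured list, in which any point may look good by chance. With $\alpha$ bid levels per good, the bound pays $K\log\alpha$ for the length of the list. Since the grid must be refined over time, this produces the logarithm in the regret.

The bids for one good are ordered, however, and each observation enters the payoff just once as the bid rises. We use this order to pay a constant for each good, however fine the grid is.

### 1.2 Main results and related work

We show that after $t$ periods the expected overstatement is at most $\frac74(u-l)\sqrt{K/t}$, where $[l,u]$ is the range of the one-period payoff. Both inequalities of [1, Theorem 1] follow for all parameter values allowed there, as does the extension under a weaker smoothness condition. The estimate also closes the $\sqrt{\log T}$ gap between the upper and lower bounds of [1].

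The closest work is [1] and its journal version [2]. The proof in [1] divides the grid into nearly optimal and poor bids. It applies Hoeffding's inequality to two events for each poor bid, sums over the grid, and tunes the dividing threshold. The proof in [2] follows the same plan with McDiarmid's inequality and keeps the logarithm. We retain only their first step, which rounds the optimal bid to the grid.

The shortest alternative we know uses the textbook bound on the expected maximum of finitely many sub-Gaussian variables [3]. If that bound is quoted, this route takes fewer lines than ours, but the quotation carries all of the probabilistic work. In full, it needs Hoeffding's lemma, the bound on the maximum, a count of the grid, and a separate treatment of very fine grids. It also keeps the logarithm. Our proof is simpler in that one monotonicity argument replaces these ingredients, and its only analytic input is
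$$
1+z\le e^z\quad(z\in\mathbb R),\qquad e^z\le 1+z+\tfrac34z^2\quad(|z|\le1).\tag{1}
$$
The second inequality holds because $\sum_{n\ge2}1/n!<3/4$.

Several ideas in the proof are borrowed.

- For independent increments, the maximal inequality we use is the classical one of Ville [4] and Kingman [5].
- Our monotone quantity is an Azéma–Yor process [6], and its one-step estimate follows the pathwise method of Acciaio et al. [7].
- Our increments are negatively associated, so Lemma 1 could also be deduced from the independent case by Shao's comparison theorem [8]. We prove it directly, by deleting one observation.
- Subtracting a variance-like term before taking a maximum is the offset device of Liang, Rakhlin, and Sridharan [9].
- Running a process along the threshold is familiar from work on empirical distribution functions; see Reeve [10].

What we add is the use of these ideas on the gains and the losses of each good, whose offsets have a bounded total. This is what gives the factor $\sqrt K$. Bounding the uniform deviation of each good without an offset would give $K$, which is too weak to imply the theorem of [1].

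## 2 Problem formulation

We use the assumptions of [1]. The price pairs $(\pi_t,\lambda_t)\in\mathbb R^K\times(0,\infty)^K$ are i.i.d. over time, with arbitrary dependence within a period. The feasible bids form the set $\mathcal F=\{x\in\mathbb R^K:x\ge0,\ \|x\|_1\le B\}$. For every $x\in\mathcal F$, the payoff
$$
P_t(x)=\sum_{k=1}^K(\pi_{t,k}-\lambda_{t,k})\,\mathbf 1\{x_k\ge\lambda_{t,k}\}
$$
lies in $[l,u]$ almost surely. A zero bid never clears, so $l\le0\le u$.

Let $r(x)=\mathbb E P_t(x)$, and let $x^*$ maximize $r$ on $\mathcal F$. A policy $\mu$ chooses $x_t^\mu\in\mathcal F$, possibly at random, from the observations before period $t$. Its regret under the price distribution $f$ is
$$
\mathcal R_T^\mu(f)=\sum_{t=1}^T\mathbb E\big(r(x^*)-r(x_t^\mu)\big).
$$
All logarithms are natural.

## 3 Analysis of online bidding, one good at a time

### 3.1 Average payoff and the DPDS policy

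For a positive integer $\alpha_t$, let $\mathcal D_t=\{0,B/\alpha_t,2B/\alpha_t,\dots,B\}$ and $\mathcal F_t=\mathcal F\cap\mathcal D_t^K$. DPDS bids zero in the first period and then bids
$$
x_{t+1}^{\rm DPDS}\in\operatorname*{arg\,max}_{x\in\mathcal F_t}\hat r_t(x),\qquad \hat r_t(x)=\frac1t\sum_{i=1}^tP_i(x).\tag{2}
$$
The maximizer is computed in [1] by dynamic programming. We use only (2), and ties may be broken in any way.

### 3.2 Selection of a bid for a single good

Our only probabilistic tool is the following lemma. Its right-hand side does not depend on the number of bid levels.

**Lemma 1.** *Fix a good $k$. Let $\xi_1,\dots,\xi_t$ be bounded random variables, either all nonnegative or all nonpositive, such that the pairs $(\xi_i,\lambda_{i,k})$ are i.i.d. Put $\psi(b)=\mathbb E\big((e^{\xi_1}-1)\mathbf 1\{b\ge\lambda_{1,k}\}\big)$. Then*
$$
\mathbb E\max_{b\in\mathcal D_t}\Big(\sum_{i=1}^t\xi_i\mathbf 1\{b\ge\lambda_{i,k}\}-t\psi(b)\Big)\le1.
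$$

The proof, in Appendix A, raises $b$ from $0$ to $B$. If $A$ is the current value of the expression and $M$ is its running maximum, then $M+e^{A-M}$ starts at $1$ and its mean never increases.

### 3.3 Convergence and regret of DPDS

Theorem 1 gives the bounds that our argument produces, followed by those of [1, Theorem 1] in their original form.

**Theorem 1.** *Suppose that $r$ is $L$-Lipschitz on $\mathcal F$ in the $p$-norm.*

*(a) For every $t\ge1$ and every positive integer $\alpha_t$,*
$$
\mathbb E\big(r(x^*)-r(x_{t+1}^{\rm DPDS})\big)\le\frac{LK^{1/p}B}{\alpha_t}+\frac74(u-l)\sqrt{\frac Kt}.\tag{3}
$$
*If $\alpha_t\ge\sqrt t$ for all $t$, then for every $T\ge1$,*
$$
\mathcal R_T^{\rm DPDS}(f)\le2LK^{1/p}B\sqrt T+\frac72(u-l)\sqrt{KT}.\tag{4}
$$

*(b) Let $C=\min(u-l,LK^{1/p}B)$. For every $t\ge1$, $\gamma>0$, and $\alpha_t\ge2$,*
$$
\mathbb E\big(r(x^*)-r(x_{t+1}^{\rm DPDS})\big)\le\frac{LK^{1/p}B}{\alpha_t}+\sqrt{2(\gamma+1)K+1}\,(u-l)\sqrt{\frac{\log t}t}+\frac{4C\alpha_t^K}{t^{(\gamma+1)K+1/2}}.\tag{5}
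$$
*If $\alpha_t=\max(\lceil t^\gamma\rceil,2)$ with $\gamma\ge1/2$, then for every $T\ge1$,*
$$
\mathcal R_T^{\rm DPDS}(f)\le2(LK^{1/p}B+4C)\sqrt T+2\sqrt{2(\gamma+1)K+1}\,(u-l)\sqrt{T\log T}.\tag{6}
$$

As in [1], the smoothness condition can be weakened. Suppose only that $|r(x^*)-r(x)|\le L\|x^*-x\|_p^q$ on $\mathcal F$ for some $q>0$. The same proof then gives (3) and (5) with first term $LK^{q/p}(B/\alpha_t)^q$ and with $C=u-l$.

The proof, in Appendix B, applies Lemma 1 to the gains and to the losses of each good. Withdrawing some of the bids keeps a bid vector feasible. Hence the gains in one period total at most $u$, and the losses total at most $|l|$. This bounds the sum of the offsets over all goods.

### 3.4 Lower bound for arbitrary policies

The next result is [1, Theorem 2].

**Theorem 2.** *Let $K=B=1$ and $\epsilon=1/(2\sqrt{5T})$. Let $\lambda_t$ be uniform on $[(1-\epsilon)/2,(1+\epsilon)/2]$, and let $\pi_t$ be an independent Bernoulli variable with mean $1/2\pm\epsilon$. Call the two price distributions $f_\pm$. Every policy $\mu$ satisfies*
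$$
\max\big(\mathcal R_T^\mu(f_+),\mathcal R_T^\mu(f_-)\big)\ge\frac{\sqrt T}{16\sqrt5}.
$$

In these examples the payoff lies in $[-1,1]$ and $r$ is $3/2$-Lipschitz, whatever the horizon. Thus (4) has the optimal order in $T$.

The proof, in Appendix C, is Le Cam's two-point argument with the Hellinger affinity [11, Chapter 2]. It compares $f_+$ and $f_-$ directly, so the third distribution and Pinsker's inequality used in [1] are not needed.

## 4 Conclusion

The regret bound for DPDS follows from two features of the auction. Each observation enters the payoff of a good at a single bid level, and bids can be withdrawn without violating the budget. The first gives a maximal inequality for one good, and the second lets these inequalities be added. The resulting estimation error does not depend on the grid, and DPDS is order optimal in $T$.

The argument uses independence across periods. It does not address the adversarial setting raised in [1].

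## A Proof of Lemma 1

The grid cuts $(0,B]$ into cells $J=(b,b+B/\alpha_t]$. Visit the cells from left to right, and within each cell visit the observations $i=1,\dots,t$. If step $m$ visits $(J,i)$, give it the increment
$$
d_m=\xi_i\mathbf 1\{\lambda_{i,k}\in J\}-c,\qquad\text{where }c=\mathbb E\big((e^{\xi_i}-1)\mathbf 1\{\lambda_{i,k}\in J\}\big).
$$
Let $A_m=d_1+\dots+d_m$, with $A_0=0$. Every value in the maximum of the lemma is one of the $A_m$. Put
$$
M_m=\max_{0\le j\le m}A_j,\qquad Y_m=e^{A_m-M_m}=\min_{0\le j\le m}e^{d_{j+1}+\dots+d_m}.
$$
Since $M_0+Y_0=1$ and $Y_m>0$, it suffices to show that $\mathbb E(M_m+Y_m)$ does not increase with $m$.

On every sample path,
$$
M_m+Y_m\le M_{m-1}+Y_{m-1}e^{d_m}.\tag{7}
$$
Indeed, with $z=A_m-M_{m-1}$, this is an equality if $z\le0$, and it reads $1+z\le e^z$ if $z>0$.

Let $Y'$ be $Y_{m-1}$ recomputed with $\xi_i$ replaced by zero and all constants $c$ unchanged. Then $Y'$ is independent of $(\xi_i,\lambda_{i,k})$. It equals $Y_{m-1}$ when $\lambda_{i,k}\in J$, because in that case $\xi_i$ has not entered any earlier increment. Moreover, $Y_{m-1}$ is nondecreasing in each increment, and $c$ has the common sign of the $\xi_i$. Hence $cY'\le cY_{m-1}$. These three facts give
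$$
\mathbb E\big(Y_{m-1}e^{d_m}\big)=e^{-c}\big(\mathbb EY_{m-1}+c\,\mathbb EY'\big)\le e^{-c}(1+c)\,\mathbb EY_{m-1}\le\mathbb EY_{m-1}.
$$
Taking expectations in (7) completes the proof. $\blacksquare$

## B Proof of Theorem 1

**Part (a).** We may assume $t\ge K$, since the left side of (3) is at most $u-l$. We may also assume $l<0<u$, by widening $[l,u]$ and passing to the limit.

Write $X=x_{t+1}^{\rm DPDS}$. Round each coordinate of $x^*$ down to the grid to obtain $y\in\mathcal F_t$. By (2), $r(y)=\mathbb E\hat r_t(y)\le\mathbb E\hat r_t(X)$. The Lipschitz condition therefore gives
$$
\mathbb E\big(r(x^*)-r(X)\big)\le\frac{LK^{1/p}B}{\alpha_t}+\mathbb E\big(\hat r_t(X)-r(X)\big).\tag{8}
$$

Define the normalized gains ($s=u$) and losses ($s=l$) by
$$
v^s_{i,k}=\max\Big(\frac{\pi_{i,k}-\lambda_{i,k}}s,\,0\Big)\mathbf 1\{B\ge\lambda_{i,k}\},\qquad G_i^s(x)=\sum_{k=1}^Kv^s_{i,k}\mathbf 1\{x_k\ge\lambda_{i,k}\}.
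$$
Then $P_i=uG_i^u+lG_i^l$ on $\mathcal F_t$. Almost surely, $P_i$ lies in $[l,u]$ at all points of the finite set $\mathcal F_t$. For $x\in\mathcal F_t$, the number $sG_i^s(x)$ is the value of $P_i$ at one of those points, obtained by setting $x_k=0$ wherever $v^s_{i,k}=0$. Thus $0\le G_i^s\le1$ on $\mathcal F_t$. Placing the whole budget on good $k$ shows that $0\le v^s_{i,k}\le1$.

Let $g^s(x)=\mathbb EG_1^s(x)$ and $\hat g^s(x)=\frac1t\sum_{i=1}^tG_i^s(x)$. For each good, apply Lemma 1 with
$$
\xi_i=\theta v^s_{i,k},\qquad\theta=\operatorname{sign}(s)\sqrt{K/t}.
$$
By (1), $e^{\xi_i}-1\le(\theta+\frac34\theta^2)v^s_{i,k}$. Bound the maximum in the lemma from below by its value at $b=X_k$, add over $k$, and divide by $t$. This gives
$$
\theta\,\mathbb E\big(\hat g^s(X)-g^s(X)\big)\le\frac Kt+\frac34\theta^2\,\mathbb Eg^s(X)\le\frac74\theta^2.
$$
Multiply by $s/\theta>0$ and add the cases $s=u$ and $s=l$:
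$$
\mathbb E\big(\hat r_t(X)-r(X)\big)\le\frac74(u-l)\sqrt{K/t}.
$$
With (8), this proves (3).

Any single period has regret at most $C\le LK^{1/p}B$, because $r$ takes values in $[l,u]$ and $\mathcal F\subseteq[0,B]^K$. Use this for the first period and (3) for the others. Since $\sum_{t=1}^{T-1}t^{-1/2}\le2\sqrt T-1$, we obtain (4).

**Part (b).** Only a comparison of constants remains. Since $(7/4)^2<2\log5$, (3) implies (5) for $t\ge5$, and (4) implies (6) for $T\ge5$. In the remaining cases, the bound $C$ on the regret of one period is enough:

- For $t=1$, the last term of (5) is at least $C$.
- For $t=2,3,4$, we have $3\log t>t$, so the middle term of (5) is at least $u-l\ge C$.
- For $T\le4$, the regret is at most $CT\le2C\sqrt T$, which gives (6). $\blacksquare$

## C Proof of Theorem 2

Fix a period $t$, and let $a_\pm$ be the probability that its bid clears under $f_\pm$. The spot price $\pi_t$ is independent of $(x_t^\mu,\lambda_t)$. Its mean is at most $\lambda_t-\epsilon/2$ under $f_-$ and at least $\lambda_t+\epsilon/2$ under $f_+$. Comparison with the bids $0$ and $1$ shows that the regret in this period is at least $\epsilon a_-/2$ under $f_-$ and at least $\epsilon(1-a_+)/2$ under $f_+$.

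Let $w_\pm$ be the probability mass functions of $(\pi_1,\dots,\pi_T)$ on $\{0,1\}^T$. Their affinity $\rho=\sum\sqrt{w_+w_-}$ satisfies
$$
\rho^2=(1-4\epsilon^2)^T\ge1-4\epsilon^2T=4/5.
$$
Given the spot prices, the probability of clearing is the same under both distributions. Hence, by the Cauchy–Schwarz inequality,
$$
a_+-a_-\le\frac12\sum|w_+-w_-|=\frac12\sum\big|\sqrt{w_+}-\sqrt{w_-}\big|\big(\sqrt{w_+}+\sqrt{w_-}\big)\le\sqrt{1-\rho^2}<\frac12.
$$
The two regrets therefore add up to at least $\epsilon/4$ in every period. Over $T$ periods, one of them is at least $\epsilon T/8=\sqrt T/(16\sqrt5)$. $\blacksquare$
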